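\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Linear convergence and iteration complexity\\
of the adaptive LP-Newton method for SOCPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive LP-Newton method of Okuno and Tanaka solves a second-order cone
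programming problem (SOCP) by projections onto successively refined polyhedral
cones. Its accumulation points are known to be optimal when the optimal set is
nonempty and compact. Under this assumption alone, we prove that the objective
error and the equality residual converge to zero at a global linear rate. If the
optimal set is a polytope, only $O(\log(1/\eps))$ iterates are farther than
$\eps$ from it. For other optimal sets we determine the worst-case power of
$1/\eps$. When the cones are split into three-dimensional ones, the objective
error falls below $\eps$ in $O(n\log(1/\eps))$ iterations if the dual optimum is
attained, with the conditioning of the problem entering only inside the
logarithm. Examples show that these bounds are sharp.
\end{abstract}

\section{Introduction}

We study the second-order cone programming problem (SOCP)
\begin{equation}\label{P}
\text{maximize } c^\top x\quad\text{subject to } Ax=b,\ x\in\calK,
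\end{equation}
with $A\in\bbR^{m\times n}$, and its dual
\begin{equation}\label{D}
\text{minimize } b^\top y\quad\text{subject to } A^\top y-c\in\calK .
\end{equation}
Here $\calK=\calK^{n_1}\times\dots\times\calK^{n_p}$, where
$\calK^l=\{(z_1;\bar z)\in\bbR\times\bbR^{l-1}: z_1\ge\|\bar z\|\}$ and
$\calK^1=\bbR_+$. The $i$-th block $x^i$ of $x$ lies in $\calK^{n_i}$ exactly
when $(1;v)^\top x^i\ge0$ for every $v$ in the unit ball $V_i$ of
$\bbR^{n_i-1}$. Thus \eqref{P} is a linear semi-infinite program.

The LP-Newton method was introduced for box-constrained linear programs (LPs) by
Fujishige et al.~\cite{FHYZ}. Kitahara et al.~\cite{KMS} adapted it to the
standard form, and Silvestri and Reinelt~\cite{SR} to conic boxes. Li et
al.~\cite{LMS} recently gave a polynomial bound on the outer iterations of a
variant for rational LPs. Okuno and Tanaka~\cite{OT} combined the method with the
semi-infinite form of \eqref{P} to obtain the \emph{adaptive LP-Newton (ALPN)
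method}. Their main theorem \cite[Theorem~1]{OT} says that all accumulation
points are optimal if the optimal set $\calS$ of \eqref{P} is nonempty and
compact. The journal version~\cite{TO} treats more general cones. We know of no
previous convergence rate for the ALPN method.

The cuts of the ALPN method are those of Kelley~\cite{Kel}. Linear rates for
cutting-plane methods under curvature assumptions go back to Wolfe~\cite{Wol};
see also Topkis~\cite{Top}. For exchange methods and their dual counterparts,
Flinth et al.~\cite{FGW} and Bredies et al.~\cite{BCFW} proved eventual linear
convergence under nondegeneracy conditions. Without such conditions, the usual
volume argument gives a power of $1/\eps$ whose exponent grows with the
dimension; see, e.g., \cite{BC}. For second-order cones, Dai~\cite{Dai} bounds
the effect of a cut in terms of its angle to earlier cuts.

We keep the algorithm and the assumption of \cite[Theorem~1]{OT} and strengthen
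the conclusion as follows.
\begin{itemize}
\item The objective error and the equality residual converge R-linearly
(Theorem~\ref{thm:lin}). Strict complementarity, uniqueness, a primal Slater
point and dual attainment are not needed. If the dual optimum is attained, the
rate depends only on the block sizes.
\item The number of iterates farther than $\eps$ from $\calS$ is
$O(\log(1/\eps))$ if $\calS$ is a polytope. Otherwise it is
$O(\eps^{-(d-1)/2})$, where $d\le\dim\calS$ is a blockwise dimension of $\calS$
(Theorem~\ref{thm:dist}).
\end{itemize}
We also prove an $O(n\log(1/\eps))$ iteration bound after splitting the cones
into three-dimensional ones (Theorem~\ref{thm:poly}). Such splittings are due to
Ben-Tal and Nemirovski~\cite{BN}, who used them to build a polyhedral
approximation of size $O(n\log(1/\eps))$ in advance. Vielma et al.~\cite{VDHL}
demonstrated the practical value of extended formulations when cuts are generated
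dynamically. Our bound shows that ordinary deepest cuts suffice for a polynomial
number of iterations. It does not improve on the $O(\sqrt p\log(1/\eps))$
iterations of interior-point methods~\cite{MT}.

Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:conv} proves
the two convergence theorems. Section~\ref{sec:dual} treats the dual iterates.
Section~\ref{sec:poly} gives the polynomial bound, and Section~\ref{sec:low} the
lower bounds.

\section{Primal algorithm}\label{sec:alg}

Norms are Euclidean or spectral, and $\log$ has base $2$. We write $x\succeq z$
for $x-z\in\calK$, and $e$ for the vector whose blocks all equal $(1;0)$. Put
\[
\lambda(x):=\min_i\,(x^i_1-\|\bar x^i\|),\qquad
\bar A:=\begin{pmatrix}c^\top\\ A\end{pmatrix},\qquad
\Lambda:=1+\sum_{i:\,n_i\ge2}9^{n_i}.
\]
Thus $\lambda(x)\ge\mu$ means $x\succeq\mu e$. For finite sets
$E_i\subseteq V_i$, let $\calK_E\supseteq\calK$ be the polyhedral cone defined by
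$(1;v)^\top x^i\ge0$ $(v\in E_i)$ when $n_i\ge2$, and by $x^i\ge0$ when $n_i=1$.
Let $\theta^*$ be the optimal value of \eqref{P}, and let $\theta^{(k)}$ be that
of the LP obtained by replacing $\calK$ with $\calK_{E^{(k)}}$.

\begin{algo}[ALPN method \cite{OT}]\label{alg}
Take $E^{(0)}$ with $\theta^{(0)}$ finite, and take
$\gamma^{(0)}\ge\theta^{(0)}$. For $k=0,1,\dots$:
\begin{enumerate}
\item Put $w^{(k)}:=(\gamma^{(k)};b)$ and find
$x^{(k)}\in\argmin\{\|\bar Ax-w^{(k)}\|:x\in\calK_{E^{(k)}}\}$. Put
\[
\bar w^{(k)}=(\zeta^{(k)};b^{(k)}):=\bar Ax^{(k)},\qquad
r_k:=\|w^{(k)}-\bar w^{(k)}\|.
\]
\item Put $\gamma^{(k+1)}:=\gamma^{(k)}-r_k^2/(\gamma^{(k)}-\zeta^{(k)})$ if
$r_k>0$, and $\gamma^{(k+1)}:=\gamma^{(k)}$ if $r_k=0$.
\item For each $i$ with $n_i\ge2$, find
$v^{i,(k)}\in\argmin_{v\in V_i}(1;v)^\top x^{i,(k)}$ and put
$E_i^{(k+1)}:=E_i^{(k)}\cup\{v^{i,(k)}\}$.
\item Stop if $x^{(k)}$ is feasible for \eqref{P}.
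\end{enumerate}
\end{algo}

We have made the case $r_k=0$ explicit and placed the stopping test last. If
$\bar x^{i,(k)}\ne0$, then $v^{i,(k)}=-\bar x^{i,(k)}/\|\bar x^{i,(k)}\|$. All
ties may be broken arbitrarily. Statements about an index $k$ refer to
iterations that are executed. Our upper bounds and their proofs are unaffected if
Step~3 adds finitely many further points of $V_i$.

\section{Convergence analysis}\label{sec:conv}

The following hypothesis, taken from \cite{OT}, is in force from now on.

\begin{assumption}\label{H}
The optimal set $\calS$ of \eqref{P} is nonempty and compact.
\end{assumption}

\begin{remark}\label{rem:slater}
There is then a $y^\circ$ with $s^\circ:=A^\top y^\circ-c\in\interior\calK$.
Otherwise, separating $\{A^\top y-c: y\in\bbR^m\}$ from $\interior\calK$ gives a
nonzero $x\in\calK$ with $Ax=0$ and $c^\top x\ge0$. This would be a recession
direction of $\calS$.
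\end{remark}

In this section, unspecified constants depend only on $A,b,c,\calK$ and
$\gamma^{(0)}$. Define
\[
w^*:=(\theta^*;b),\qquad \delta_k:=\gamma^{(k)}-\theta^*,\qquad
\varphi(\gamma):=\dist((\gamma;b),\bar A\calK).
\]
The function $\varphi$ is convex and nonnegative, and it vanishes at $\theta^*$.
Hence it is nondecreasing on $[\theta^*,\infty)$. We use a standard property of
the projection $\Pi$ onto a closed convex cone $C$. If $w\notin C$, the unit
vector $a=(w-\Pi w)/\|w-\Pi w\|$ satisfies
\begin{equation}\label{proj}
a^\top w=\dist(w,C),\qquad a^\top w'\le\dist(w',C)\quad\text{for all }w'.
\end{equation}
We begin with three lemmas. The monotonicity in the first is from \cite{KMS,OT}.

\begin{lemma}\label{lem:basic}
We have
$\theta^*\le\theta^{(k)}\le\gamma^{(k+1)}\le\zeta^{(k)}\le\gamma^{(k)}$ and
$\|\bar w^{(k)}-w^*\|\le\delta_k$. If $r_k>0$, then
$g_k:=(\gamma^{(k)}-\zeta^{(k)})/r_k$ lies in $(0,1]$, and
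\begin{equation}\label{minor}
\gamma^{(k)}-\gamma^{(k+1)}=r_k/g_k\le\delta_0,\qquad
r_k+g_k(\gamma-\gamma^{(k)})\le\varphi(\gamma)\quad(\gamma\in\bbR).
\end{equation}
In particular, the algorithm can stop only at an optimum.
\end{lemma}

\begin{proof}
The values $\theta^{(k)}$ are attained, nonincreasing, and at least $\theta^*$.
Assume inductively that $\gamma^{(k)}\ge\theta^{(k)}$. If $r_k=0$, the chain of
inequalities is immediate. If $r_k>0$, apply \eqref{proj} to $w^{(k)}$ and
$C=\bar A\calK_{E^{(k)}}\supseteq\bar A\calK$. The affine function
\[
\ell(\gamma):=a^\top(\gamma;b)=r_k+g_k(\gamma-\gamma^{(k)})
\]
satisfies $\ell\le\varphi$ and $\ell(\theta^{(k)})\le0<\ell(\gamma^{(k)})$. So
$g_k>0$, and the zero $\gamma^{(k+1)}$ of $\ell$ is at least $\theta^{(k)}$.
Since $g_k$ is an entry of $a$, we have $g_k\le1$ and
$\zeta^{(k)}=\gamma^{(k)}-g_kr_k\ge\gamma^{(k+1)}$. Finally, the projection is
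nonexpansive and fixes $w^*$, so $\|\bar w^{(k)}-w^*\|\le\delta_k$.
\end{proof}

The next lemma is our main tool. An iterate can violate the inequality given by a
vector $(1;u)\in\calK^l$ only if its cut is closer to $u$ than to every earlier
cut. This can happen only boundedly often at each distance scale. The count
resembles the local feature size argument in mesh refinement~\cite{Rup}. For the
Newton steps we need it for a whole decreasing chain of vectors, at a cost that
is only additive in the length of the chain.

\begin{lemma}\label{lem:pack}
Let $z_0\succeq z_1\succeq\dots\succeq z_J\succeq\mu e$, where $\mu>0$ and the
first entry of every block of $z_0$ is at most $\sigma$. Then
\[
\#\{k:\ z_j^\top x^{(k)}<0\text{ for some }j\}\le
(\Lambda-1)\bigl(1+J+\log(\sigma/\mu)\bigr).
\]
\end{lemma}

\begin{proof}
Put $L:=\log(\sigma/\mu)$. If $z_j^\top x^{(k)}<0$, the inner product is negative
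in some block, necessarily of dimension $l\ge2$. It suffices to show that a fixed
block accounts for at most $9^l(1+J+L)$ indices. We restrict all vectors to this
block and omit its label.

\emph{Step 1: refining the chain.} On each segment $[z_j,z_{j+1}]$, insert a
point whenever the first entry has halved. At most $L$ points are inserted in
total. We obtain a decreasing chain $\sigma_t(1;u_t)$, $t=0,\dots,T$, with
$T\le J+L$ and $\sigma_t\le2\sigma_{t+1}$. Put $h_t:=\sqrt{1-\|u_t\|^2}$, so that
$h_t^2\ge1-\|u_t\|\ge\mu/\sigma$. From
\[
2(1;u_t)\succeq(\sigma_t/\sigma_{t+1})(1;u_t)\succeq(1;u_{t+1})
\]
we get $\|2u_t-u_{t+1}\|\le1$. Squaring gives
$2\|u_t-u_{t+1}\|^2+h_{t+1}^2\le2h_t^2$, and therefore
\begin{equation}\label{chain}
\|u_t-u_{t+1}\|\le h_t,\qquad h_{t+1}\le2h_t .
\end{equation}

\emph{Step 2: covering the chain.} Let $N_\rho$ be the least number of balls of
radius $\rho$ that cover $U_\rho:=\{u_t:h_t\le\rho\}$. Divide the indices $t$
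with $h_t\le\rho$ into maximal runs of consecutive integers. By \eqref{chain},
the polygonal path through a run has length at most $\sum h_t$, summed over the
run. So it is covered by at most $1+\sum h_t/\rho$ balls. A run ending at $t<T$
has $\rho<h_{t+1}\le2h_t$, that is, $1<2h_t/\rho$. Consequently
\begin{equation}\label{cover}
N_\rho\le1+3\sum_{t:\,h_t\le\rho}h_t/\rho .
\end{equation}

\emph{Step 3: packing the cuts.} Let $I$ be the set of $k\ge1$ such that
$(1;u_t)^\top x^{(k)}<0$ for some $t=t(k)$. For $k\in I$ we have
$\bar x^{(k)}\neq0$, since otherwise the cut of iteration $0$ would give
$x^{(k)}_1\ge0$. Thus $v^{(k)}=-\bar x^{(k)}/\|\bar x^{(k)}\|$. If $k'<k$ also
belongs to $I$, then $x^{(k)}$ satisfies the cut $v^{(k')}$, so
\[
(v^{(k')})^\top v^{(k)}\le x_1^{(k)}/\|\bar x^{(k)}\|<u_t^\top v^{(k)}.
\]
Define $\rho_k>0$ by
$\rho_k^2:=2-2u_t^\top v^{(k)}=\|v^{(k)}-u_t\|^2+h_t^2$. We have shown that
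\[
\|v^{(k)}-v^{(k')}\|>\rho_k\qquad(k'<k,\ k,k'\in I).
\]
Since $2^{-L/2}\le\rho_k\le2$, the set $I$ splits into at most $2+L/2$ classes
$I_\rho:=\{k\in I:\rho/2<\rho_k\le\rho\}$ with $\rho\in\{2,1,\frac12,\dots\}$.
The cuts of $I_\rho$ are more than $\rho/2$ apart and lie within $\rho$ of
$U_\rho$. They therefore lie in $N_\rho$ balls of radius $2\rho$. Comparing
volumes in $\bbR^{l-1}$ gives $\#I_\rho\le9^{l-1}N_\rho$. For each $t$, the sum
of $h_t/\rho$ over dyadic $\rho\ge h_t$ is at most $2$. By \eqref{cover}, and
allowing for $k=0$, the number of indices is at most
\[
1+9^{l-1}\bigl(2+L/2+6(T+1)\bigr)\le9^l(1+J+L).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:any}
The proof applies to any sequence whose one-dimensional blocks are nonnegative
and whose members satisfy the Step~3 cuts of all their predecessors.
\end{remark}

\begin{lemma}\label{lem:cert}
Let $B$ be a matrix and let $\beta,f$ be vectors. Suppose that
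$\vartheta:=\max\{f^\top x:Bx=\beta,\ x\in\calK\}$ is finite and that
$\lambda(B^\top a-f)>0$ for some $a$. Then there is $\nu>0$ such that, for every
$\eps\in(0,\frac12]$, some $a$ satisfies
\[
\beta^\top a\le\vartheta+\eps,\qquad \|a\|\le\eps^{-\nu},\qquad
\lambda(B^\top a-f)\ge\eps^{\nu}.
\]
\end{lemma}

\begin{proof}
By conic duality under Slater's condition, $\vartheta$ is the infimum of
$\beta^\top a$ over the strictly feasible $a$. Hence
\[
\psi(\eps):=\inf\{\|a\|+1/\lambda(B^\top a-f):\
\lambda(B^\top a-f)>0,\ \beta^\top a\le\vartheta+\eps\}
\]
is finite for $\eps>0$. It is nonincreasing, and it is semialgebraic by the
Tarski--Seidenberg theorem. A semialgebraic function of one variable $t$ is
bounded by a power of $t$ for large $t$ \cite[Proposition~2.6.1]{BCR}. Apply this
to $\psi(1/t)$. After enlarging the exponent, we get $\psi(\eps)<\eps^{-\nu}$ on
$(0,\frac12]$.
\end{proof}

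We now bound the time needed to compete with any strictly feasible dual point.

\begin{proposition}\label{prop:main}
Let $\hat y$ satisfy $\mu:=\lambda(A^\top\hat y-c)>0$. Put
$M:=\|(1;\hat y)\|$, and let $0<\eps\le\delta_0$. Then
\[
\#\{k:\gamma^{(k)}\ge b^\top\hat y+\eps\}\le
\Lambda\Bigl(6+24\log\frac{M\delta_0}{\eps}+\log\frac{M\|\bar A\|}{\mu}\Bigr).
\]
\end{proposition}

\begin{proof}
Call the two logarithms $L_1$ and $L_2$. Both are nonnegative. Let $I$ be any
finite set of the indices being counted, and put
$\varphi_k:=\varphi(\gamma^{(k)})$. The unit vector $\hat a:=(1;-\hat y)/M$
satisfies $-\bar A^\top\hat a\succeq(\mu/M)e$, so it is nonpositive on
$\bar A\calK$. Hence
\begin{equation}\label{range}
\eps/M\le\hat a^\top w^{(k)}\le\varphi_k\le\delta_0\qquad(k\in I).
\end{equation}
Call $k\in I$ \emph{long} if $r_k\ge\frac34\varphi_k$, and \emph{short}
otherwise.

\emph{Long indices.} We adapt Radzik's argument for Newton's method~\cite{Rad}.
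Let $k<k'$ be long. Then $\gamma^{(k)}-\gamma^{(k')}\ge r_k/g_k$. Applying
\eqref{minor} for $k'$ at $\gamma=\gamma^{(k)}$ gives
\[
r_{k'}+g_{k'}r_k/g_k\le\varphi_k\le\tfrac43r_k .
\]
Thus $r_{k'}/r_k+g_{k'}/g_k\le\frac43$, and so
$r_{k'}g_{k'}\le\frac49r_kg_k$. By \eqref{minor} and \eqref{range}, every long
$k$ has
\[
\delta_0\ge r_kg_k\ge r_k^2/\delta_0\ge\tfrac9{16}\,\eps^2/(M^2\delta_0).
\]
There are therefore at most $2+2L_1$ long indices.

\emph{Short indices.} Group them according to which interval
$((\frac78)^{q+1}\delta_0,(\frac78)^q\delta_0]$ contains $\varphi_k$. Since
$\varphi_k$ is nonincreasing, the nonempty groups $G_0,\dots,G_{J-1}$ can be
listed in chronological order. By \eqref{range}, $J\le1+6L_1$.

Let $k_j:=\max G_j$, and let $a_j$ be the vector in \eqref{proj} for $w^{(k_j)}$
and the closure of $\bar A\calK$. As $a_j$ is nonpositive on $\bar A\calK$, we
have $-\bar A^\top a_j\in\calK$. Its first entry is positive, because
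$a_j^\top w^*\le0<a_j^\top w^{(k_j)}$. It follows that
\begin{equation}\label{aj}
a_j^\top w^{(k)}\ge\varphi_{k_j}>0\qquad(k\le k_j).
\end{equation}
Put $a_J:=\hat a$ and define
\[
t_j:=\sum_{q=j}^J8^{-q}a_q,\qquad z_j:=-\bar A^\top t_j\qquad(0\le j\le J).
\]
Then $z_0\succeq\dots\succeq z_J\succeq8^{-J}(\mu/M)e$ and
$\|t_j\|\le\frac87\,8^{-j}$. For $k\in G_j$, \eqref{range} and \eqref{aj} give
$t_j^\top w^{(k)}\ge8^{-j}\varphi_{k_j}\ge\frac78\,8^{-j}\varphi_k$. Hence
\[
z_j^\top x^{(k)}=-t_j^\top w^{(k)}+t_j^\top(w^{(k)}-\bar w^{(k)})
\le8^{-j}\varphi_k\Bigl(-\frac78+\frac87\cdot\frac34\Bigr)<0 .
\]
By Lemma~\ref{lem:pack} with $\sigma=\frac87\|\bar A\|$, the number of short
indices is at most
\[
(\Lambda-1)(2+4J+L_2)\le(\Lambda-1)(6+24L_1+L_2).
\]
Adding the two counts proves the claim.
\end{proof}

\begin{theorem}\label{thm:lin}
Under Assumption~\ref{H}, there are $C>0$ and $\kappa\in(0,1)$ such that every
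run of Algorithm~\ref{alg} satisfies, for all $k$,
\[
\max\{|c^\top x^{(k)}-\theta^*|,\ \|Ax^{(k)}-b\|\}\le
\gamma^{(k)}-\theta^*\le C\kappa^k .
\]
If \eqref{D} has an optimum, one can take $\kappa=2^{-1/(25\Lambda)}$.
\end{theorem}

\begin{proof}
The first inequality is in Lemma~\ref{lem:basic}. Let
$0<\eps\le\min\{\delta_0,\frac12\}$. By Remark~\ref{rem:slater},
Lemma~\ref{lem:cert} applies to $(A,b,c)$. It gives $\hat y$ with
$b^\top\hat y\le\theta^*+\eps$, $M\le2\eps^{-\nu}$ and $\mu\ge\eps^\nu$.
Proposition~\ref{prop:main} then yields
\begin{equation}\label{count}
\#\{k:\delta_k\ge2\eps\}\le C_1+C_2\log(1/\eps).
\end{equation}
If $\delta_k>0$, take $\eps=\frac12\min\{\delta_k,1\}$. By monotonicity, the left
side of \eqref{count} exceeds $k$. So $\eps\le2^{(C_1-k)/C_2}$. Since
$\delta_k\le2\max\{1,\delta_0\}\,\eps$, the claim holds with
$\kappa=2^{-1/C_2}$.

Now let $y^*$ be a dual optimum, so that $b^\top y^*=\theta^*$. We may instead
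use
\begin{equation}\label{mix}
\hat y:=y^*+\frac{\eps}{1+b^\top y^\circ-\theta^*}\,(y^\circ-y^*).
\end{equation}
Then $b^\top\hat y\le\theta^*+\eps$, $M\le1+\|y^*\|+\|y^\circ\|$, and
$\mu\ge\eps\lambda(s^\circ)/(1+b^\top y^\circ-\theta^*)$. Thus \eqref{count}
holds with $C_2=25\Lambda$.
\end{proof}

To pass from values to points, we show that each inequality valid on $\calS$ is
rarely violated.

\begin{proposition}\label{prop:valid}
Fix $f\in\bbR^n$ and put $\vartheta:=\max_{x\in\calS}f^\top x$. For
$\eps\in(0,\frac12]$, the number of $k$ with $f^\top x^{(k)}>\vartheta+\eps$ is
$O(\log(1/\eps))$. The constant may depend on $f$.
\end{proposition}

\begin{proof}
We have $\calS=\{x\in\calK:\bar Ax=w^*\}$. For $a=t(-1;y^\circ)$ with $t$ large,
$\bar A^\top a-f=ts^\circ-f\in\interior\calK$. Apply Lemma~\ref{lem:cert} to
$(\bar A,w^*,f)$ with accuracy $\eps/2$, and put $z:=\bar A^\top a-f$ for the
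resulting $a$. If $f^\top x^{(k)}>\vartheta+\eps$, then
\[
z^\top x^{(k)}=a^\top w^*+a^\top(\bar w^{(k)}-w^*)-f^\top x^{(k)}
<(2/\eps)^{\nu}\delta_k-\eps/2 .
\]
By Theorem~\ref{thm:lin}, the right side is negative after $O(\log(1/\eps))$
iterations. Both $\|z\|$ and $1/\lambda(z)$ are bounded by a power of $1/\eps$.
Lemma~\ref{lem:pack} with $J=0$ completes the proof.
\end{proof}

Define
\[
N(\eps):=\#\{k:\dist(x^{(k)},\calS)>\eps\},\quad
W_i:=\spn\{x^i:x\in\calS\},\quad d:=\max_i\dim W_i-1 .
\]
Note that $d\le\min\{\dim\calS,\ \max_in_i-1\}$. If $d\le1$, each cone
$W_i\cap\calK^{n_i}$ is polyhedral, and so $\calS$ is a polytope.

\begin{theorem}\label{thm:dist}
Under Assumption~\ref{H}, the following hold as $\eps\downarrow0$.
\begin{enumerate}
\item[(a)] If $\calS$ is a polytope, in particular a point, then
$N(\eps)=O(\log(1/\eps))$.
\item[(b)] Otherwise $d\ge2$ and $N(\eps)=O(\eps^{-(d-1)/2})$.
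\end{enumerate}
\end{theorem}

\begin{proof}
(a) Describe $\calS$ by finitely many linear inequalities. By Hoffman's
bound~\cite{Hof}, $\dist(x,\calS)$ is at most a constant times their largest
violation at $x$. Apply Proposition~\ref{prop:valid} to each of them.

(b) Let $\calF$ be the affine hull of $\calS$, so that $\calS=\calF\cap\calK$.
Apply Proposition~\ref{prop:valid} to the signed coordinate vectors with accuracy
$\frac12$, and to finitely many inequalities defining $\calF$. We find a constant
$R$ such that, for small $\eta>0$, all but $O(\log(1/\eta))$ iterates $x$ satisfy
\begin{equation}\label{near}
\|x\|\le R,\qquad\dist(x,\calF)\le\eta .
\end{equation}

We claim that \eqref{near} and $\lambda(x)\ge-\eta$ imply
$\dist(x,\calS)\le C_0\eta$ for a constant $C_0$. Let $x'$ be the projection of
$x$ onto $\calF$. Since $\lambda$ is $\sqrt2$-Lipschitz, $\lambda(x')\ge-3\eta$.
Fix $\hat x$ in the relative interior of $\calS$. If $\hat x^i$ is not interior
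to $\calK^{n_i}$, then $\bbR_+\hat x^i$ is a face of $\calK^{n_i}$, and it
contains the $i$-th block of every point of $\calS$. In that case $(x')^i$ is a
multiple of $\hat x^i$ with first entry at least $-3\eta$. For both kinds of
blocks, it follows that $(x')^i+t\eta\hat x^i\in\calK^{n_i}$ for a large constant
$t$. The point $(x'+t\eta\hat x)/(1+t\eta)$ lies in $\calF\cap\calK$ and within
$O(\eta)$ of $x$. This proves the claim.

Take $\eta=\eps/C_0$. It remains to count, for each block $i$ with $n_i\ge2$, the
iterates $x=x^{(k)}$, $k\ge1$, that satisfy \eqref{near} and
$\|\bar x^i\|-x^i_1>\eta$. For these, the cut of iteration $0$ shows that
$\bar x^i\ne0$ and $x_1^i\ge-\|\bar x^i\|$. Put
\[
\xi_k:=1-x^i_1/\|\bar x^i\|\in(\eta/R,\,2],\qquad v_k:=v^{i,(k)}.
\]
For two such indices $k'<k$ we have $v_{k'}^\top v_k\le1-\xi_k$, that is,
\begin{equation}\label{sep}
\|v_k-v_{k'}\|^2\ge2\xi_k .
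\end{equation}

Let $W:=W_i$ if $W_i$ meets $\interior\calK^{n_i}$. Otherwise $\dim W_i\le1$, and
we let $W:=W_i+\bbR(1;0)$. In both cases $U:=\{u:(1;-u)\in W\}$ is an affine
space of dimension at most $d$, and its point $u_0$ of least norm has
$\|u_0\|<1$. Since $x^i/\|\bar x^i\|=(1-\xi_k;-v_k)$ and
$\dist(x^i,W)\le\eta<\xi_k\|\bar x^i\|$, some $(\alpha;-u')\in W$ lies within
$2\xi_k$ of $(1;-v_k)$. Then $u:=u'+(1-\alpha)u_0$ belongs to $U$, and
$\|u-v_k\|\le4\xi_k$. Moreover,
\[
\bigl|\,\|u-u_0\|^2-(1-\|u_0\|^2)\bigr|=\bigl|\,\|u\|^2-1\bigr|=O(\xi_k).
\]
Hence $v_k$ is within $O(\xi_k)$ of a fixed set $\Sigma$. If $\dim U\ge1$, this
set is the sphere in $U$ with center $u_0$ and radius $\sqrt{1-\|u_0\|^2}$. If
$\dim U=0$, it is $\{u_0\}$.

For $0<\xi\le2$, the set $\Sigma$ is covered by $O(\xi^{-(d-1)/2})$ balls of
radius $\sqrt\xi$. By \eqref{sep} and a volume comparison, only
$O(\xi^{-(d-1)/2})$ indices have $\xi/2<\xi_k\le\xi$. Summing over dyadic
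$\xi\in(\eta/R,2]$ gives $O(\eta^{-(d-1)/2})$.
\end{proof}

\begin{remark}
Theorem~1 of \cite{OT} follows from the mere finiteness of $N(\eps)$.
Theorem~\ref{thm:dist} bounds the number of bad iterates, and hence the index of
the first good one. It does not bound the index of the last bad one.
\end{remark}

\begin{remark}
The counting arguments remain valid if, after Step~3, $\gamma^{(k+1)}$ is lowered
to any value not below $\theta^{(k+1)}$. The choice $\gamma^{(k)}=\theta^{(k)}$
makes $x^{(k)}$ an optimum of the current LP. Thus Theorems~\ref{thm:lin}
and~\ref{thm:dist}, and Theorem~\ref{thm:poly} below, also hold for Kelley's
method with one cut per block.
\end{remark}

\section{Dual algorithm}\label{sec:dual}

The dual algorithm of \cite{OT} uses the vectors
\[
y^{(k)}:=-\frac{b-b^{(k)}}{\gamma^{(k)}-\zeta^{(k)}}\qquad(r_k>0).
\]
Take $\gamma^{(0)}>\theta^{(0)}$, so that $r_0>0$. When $r_k=0$ we keep
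$y^{(k)}:=y^{(k-1)}$, whereas \cite{OT} resets the vector to zero. The dual
convergence theorem of \cite{OT} also assumes a primal Slater point and full row
rank of $A$. These assumptions make the dual optimal set $\calS_{\rm D}$ nonempty
and compact.

\begin{corollary}
Under Assumption~\ref{H}, every $y^{(k)}$ is feasible for \eqref{D}, and
$0\le b^\top y^{(k)}-\theta^*\le C\kappa^k$. If $\calS_{\rm D}$ is nonempty and
compact, then $\dist(y^{(k)},\calS_{\rm D})$ also converges to zero R-linearly.
\end{corollary}

\begin{proof}
For $r_k>0$, the vector $a$ in the proof of Lemma~\ref{lem:basic} equals
$g_k(1;-y^{(k)})$. It is nonpositive on $\bar A\calK$ and orthogonal to
$(\gamma^{(k+1)};b)$. So $y^{(k)}$ is feasible and
$b^\top y^{(k)}=\gamma^{(k+1)}$. Both properties persist when $r_k=0$.
Theorem~\ref{thm:lin} gives the first assertion.

If $\calS_{\rm D}$ is nonempty and compact, so is the set $Y$ of feasible $y$
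with $b^\top y\le\gamma^{(0)}$. On this compact semialgebraic set, the continuous
semialgebraic functions $\dist(y,\calS_{\rm D})$ and $b^\top y-\theta^*$ have the
same zeros. The {\L}ojasiewicz inequality \cite[Corollary~2.6.7]{BCR} therefore
gives $q,C'>0$ with $\dist(y,\calS_{\rm D})^q\le C'(b^\top y-\theta^*)$ on $Y$.
\end{proof}

\section{Polynomial iteration bound}\label{sec:poly}

\subsection{Description of the algorithm}

Two features of Section~\ref{sec:conv} stand in the way of a polynomial bound.
The factor $\Lambda$ is exponential in the block sizes, and conic feasibility may
be reached slowly in case (b) of Theorem~\ref{thm:dist}. We remove both.

\emph{Splitting} (cf.~\cite{BN}). Replace each block $x\in\calK^l$ with $l\ge4$
by $z^1,\dots,z^{l-2}\in\calK^3$, subject to the linking equations
$z^{j+1}_1-z^j_3=0$ $(1\le j\le l-3)$. Read off the original block as
\[
x=(z^1_1,\,z^1_2,\,z^2_2,\,\dots,\,z^{l-2}_2,\,z^{l-2}_3).
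\]
Keep the other blocks. Write $x=Pz$ for this selection of coordinates, $Dz=0$ for
the linking equations, and $\tilde\calK$ for the new cone. Then $\|P\|=1$ and
$\|D\|\le\sqrt2$, and $P$ maps $\tilde\calK\cap\ker D$ onto $\calK$. The
\emph{split problem} is
\begin{equation}\label{split}
\text{maximize }c^\top Pz\quad\text{subject to }APz=b,\ Dz=0,\ z\in\tilde\calK .
\end{equation}
At a feasible point, the auxiliary coordinates of block $i$ lie in $[0,x_1^i]$,
so $\|z\|\le2\sqrt n\,\|Pz\|$. Thus \eqref{split} satisfies Assumption~\ref{H}
and has value $\theta^*$. It has at most $n$ blocks, and its value of $\Lambda$
is at most $1+729n$.

\emph{Recovery step.} We describe this step in the notation of \eqref{P}. Fix
$\eta\in(0,1]$. In iteration $k$, also compute
\[
\tilde x^{(k)}:=\argmin\{\|\bar Ax-w^{(k)}\|^2+\eta^2\|x\|^2:\
x\in\calK_{E^{(k)}}\},
\]
and in Step~3 add the cuts of $\tilde x^{(k)}$ as well as those of $x^{(k)}$.

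\subsection{Convergence analysis}

\begin{proposition}\label{prop:rec}
Let $x^*\in\calS$ and $R\ge1+\|x^*\|$. Among the iterations with
$\delta_k\le\eta^2$, all but at most
$\Lambda\log\bigl(4\sqrt p\,R^2(2+\|\bar A\|)/\eta^4\bigr)$ satisfy
\[
\|\bar A\tilde x^{(k)}-w^*\|\le2\eta R,\qquad
\dist(\tilde x^{(k)},\calK)\le\eta .
\]
\end{proposition}

\begin{proof}
At $x^*$, the objective of the recovery step equals
$\delta_k^2+\eta^2\|x^*\|^2\le\eta^2R^2$. So $\|\tilde x^{(k)}\|\le R$ and
$\|\bar A\tilde x^{(k)}-w^*\|\le\eta R+\delta_k\le2\eta R$.

Let $\tilde x$ minimize $\|\bar Ax-w^*\|^2+\eta^2\|x\|^2$ over $\calK$, and put
\[
s:=\bar A^\top(\bar A\tilde x-w^*)+\eta^2\tilde x,\qquad
s_k:=\bar A^\top(\bar A\tilde x^{(k)}-w^{(k)})+\eta^2\tilde x^{(k)},\qquad
\Delta:=\tilde x^{(k)}-\tilde x .
\]
Comparison with $x^*$ gives $\|s\|\le(1+\|\bar A\|)R$. The optimality conditions
give $s\in\calK$, $s^\top\tilde x=0$ and $s_k^\top\Delta\le0$. Hence
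\[
-s^\top\tilde x^{(k)}\ge(s_k-s)^\top\Delta
\ge\|\bar A\Delta\|^2-\delta_k\|\bar A\Delta\|+\eta^2\|\Delta\|^2
\ge\eta^2\|\Delta\|^2-\eta^4/4 .
\]
Put $\mu:=\eta^4/(2\sqrt pR)$. If $(s+\mu e)^\top\tilde x^{(k)}\ge0$, then
$-s^\top\tilde x^{(k)}\le\eta^4/2$, and so $\|\Delta\|\le\eta$. By
Remark~\ref{rem:any}, the remaining iterations are counted by
Lemma~\ref{lem:pack} with $J=0$, $z_0=s+\mu e$ and $\sigma=(2+\|\bar A\|)R$.
\end{proof}

\begin{theorem}\label{thm:poly}
Let Assumption~\ref{H} hold, and apply Algorithm~\ref{alg} to \eqref{split}.
Below, $\bar A$, $x^*$ and all dual points belong to the original problem, and
the constants in $O(\cdot)$ are absolute.
\begin{enumerate}
\item[(a)] For $\hat y,\mu,M,\eps$ as in Proposition~\ref{prop:main}, we have
$\gamma^{(k)}<b^\top\hat y+\eps$ after
\[
O\Bigl(n\log\frac{nM(2+\|\bar A\|)(1+1/\mu)\,\delta_0}{\eps}\Bigr)
\]
iterations.
\item[(b)] Suppose that \eqref{D} has an optimum $y^*$. Let $x^*\in\calS$,
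$R\ge1+\|x^*\|$ and $\eps\in(0,1]$, and put
\[
\Gamma:=n+\|\bar A\|+R+\|y^*\|+\|y^\circ\|+1/\lambda(s^\circ)+\delta_0 .
\]
With the recovery step and $\eta=\eps/(10nR)$, the method produces, within
$O(n\log(\Gamma/\eps))$ iterations, a point $x$ with
\[
\max\{|c^\top x-\theta^*|,\ \|Ax-b\|,\ \dist(x,\calK)\}\le\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We extend $\hat y$ to a dual point of \eqref{split}. Let $(s_1,\dots,s_l)$,
$l\ge4$, be a block of $A^\top\hat y-c$. Put
\[
\tau_j:=\|(s_{j+2},\dots,s_l)\|+(l-2-j)\mu/n\qquad(0\le j\le l-2).
\]
Then $0\le\tau_j\le\tau_0\le s_1$ and $\tau_{l-2}=|s_l|$. The triangle inequality
gives $\|(s_{j+1},\tau_j)\|\le\tau_{j-1}-\mu/n$ for $j\ge1$. Use
$\tau_1,\dots,\tau_{l-3}$ as multipliers of the linking equations. The slack of
block $z^j$ is then $(\tau_{j-1},s_{j+1},-\tau_j)$, except that $s_1$ replaces
$\tau_0$ and $s_l$ replaces $-\tau_{l-2}$. So the new slack has
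$\lambda\ge\mu/n$. The new value of $M$ is at most $(1+\sqrt n\|\bar A\|)M$, and
the new $\bar A$ has norm at most $\|\bar A\|+2$. Now apply
Proposition~\ref{prop:main} with $\Lambda\le1+729n$.

(b) If the algorithm stops, it has found an optimum, so assume that it does not.
Note that $b^\top y^\circ-\theta^*=(s^\circ)^\top x^*\le\Gamma^3$. If
$\delta_0>\eta^2$, use (a) and \eqref{mix}, both with accuracy $\eta^2/2$. In
either case $\delta_k\le\eta^2$ after $O(n\log(\Gamma/\eps))$ iterations.

Apply Proposition~\ref{prop:rec} to \eqref{split} with $R':=2\sqrt nR$. Within
$O(n\log(\Gamma/\eps))$ further iterations, the recovery step gives a point $z$
whose objective and equality residuals are at most $2\eta R'\le\eps$, and which
is within $\eta$ of some $z'\in\tilde\calK$. In particular
$\|Dz'\|\le4\eta R'$. Apply the triangle inequality along each chain of
three-dimensional blocks. It shows that each block of $Pz'$ violates its cone
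inequality by at most the sum of the absolute values of its linking residuals.
Therefore
\[
\dist(Pz,\calK)\le\eta+\|Dz'\|_1\le5\sqrt n\,\eta R'=\eps ,
\]
and $x=Pz$ has the required properties.
\end{proof}

\section{Lower bounds}\label{sec:low}

The examples below use the freedom that Algorithm~\ref{alg} leaves in breaking
ties. The idea of spending exponentially many cuts on one optimal face of a
relaxation comes from the classical example for Kelley's method in
\cite[Section~3.3.2]{Nes}.

\begin{theorem}\label{thm:low}
\begin{enumerate}
\item[(a)] Let $n_1,\dots,n_p\ge3$ and $\Lambda_-:=\sum_i\exp((n_i-3)/32)$. There
is an SOCP with these block sizes that satisfies Assumption~\ref{H} and has a
dual optimum, and an infinite run on it with
$\gamma^{(k)}-\theta^*\ge\frac1{20}16^{-k/\Lambda_-}$ for all $k$.
\item[(b)] For every $d\ge2$, there are an SOCP with this value of $d$ that
satisfies Assumption~\ref{H}, and a run on it with
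$N(\eps)=\Omega(\eps^{-(d-1)/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Maximize $-\sum_ix^i_2$ subject to $\sum_ix^i_1=1$ and $x\in\calK$. The
feasible set is compact, $\theta^*=1$, and $y=1$ is a dual optimum. Put
\[
\alpha_j:=\tfrac12(-\tfrac12)^j,\quad
u_j:=(\cos\alpha_j,\sin\alpha_j,0,\dots,0),\quad
q_j:=\frac{u_{j+2}}{\cos(3\alpha_j/4)},\quad
t_j:=|\tan(3\alpha_j/4)| .
\]
Then $u_j^\top q_j=u_{j+1}^\top q_j=1$, $\|q_j\|^2=1+t_j^2$, $t_j\le\frac12$ and
$t_{j+2}\le t_j/4$. The first entry $\vartheta_j$ of $q_j$ satisfies
\begin{equation}\label{gap}
\vartheta_j-1\ge\cos(\alpha_j/4)-\cos(3\alpha_j/4)
=2\sin(\alpha_j/2)\sin(\alpha_j/4)\ge\alpha_j^2/5 .
\end{equation}

For $n_i\ge4$, let $\Omega_i$ be a maximal set of normalized sign vectors in
$\bbR^{n_i-3}$ with pairwise inner products at most $\frac14$. Every normalized
sign vector has inner product above $\frac14$ with some member of $\Omega_i$. By
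Hoeffding's inequality, one member accounts for at most a fraction
$\exp(-(n_i-3)/32)$ of them. So $\#\Omega_i\ge\exp((n_i-3)/32)$. For $n_i=3$, let
$\Omega_i:=\emptyset$.

Start with $E_i^{(0)}=\{0,u_0,u_1\}$. To \emph{visit} $q$ in block $i$ means to
take $x^i$ to be a positive multiple of $(1;-q)$ and all other blocks to be zero.
The new cut is $q/\|q\|$ in block $i$, and we choose $v=0$ in the other blocks.
The run proceeds in stages $j=0,1,\dots$, each of which treats the blocks in
turn. In block $i$, an even stage first visits all points $q_j+(0,0,2t_j\omega)$,
$\omega\in\Omega_i$. Every stage then visits $q_j$, which adds the cut $u_{j+2}$.
No visited point is feasible, since $\|q\|>1$.

We check that a point $q$ visited in stage $j$ satisfies $v^\top q\le1$ for all
earlier cuts $v$ of its block. For $v=u_{j'}$ with $j'\le j+1$, this holds
because $\alpha_{j'}$ does not lie strictly between $\alpha_j$ and
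$\alpha_{j+1}$. Any other nonzero cut is $q'/\|q'\|$, where
$q'=q_{j'}+(0,0,2t\omega')$, $j'\le j$ is even, and $t=t_{j'}$. The first two
coordinates contribute at most $1+t^2$ to $(q')^\top q$. The others contribute
zero if $q=q_j$. Otherwise they contribute at most $t^2$: by the choice of
$\Omega_i$ if $j=j'$, and by $t_j\le t/4$ if $j\ge j'+2$. Since $t\le\frac12$,
\[
(q')^\top q\le1+2t^2\le\sqrt{1+5t^2}=\|q'\| .
\]

Next we check that each visit is a valid outcome of Step~1. The first coordinate
vector is a positive combination of $u_j$ and $u_{j+1}$. Multiplying by $q_j$
shows that the two weights sum to $\vartheta_j$. Both cuts are present in every
block during stage $j$. Hence $\bar A\calK_{E^{(k)}}$ lies in the half-plane
$\{(\zeta;\beta):\zeta\le\vartheta_j\beta\}$. By the previous paragraph, the
multiples of the visited point lie in $\calK_{E^{(k)}}$, and they are mapped onto
the ray through $(\vartheta_j;1)$. Thus
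$\gamma^{(k)}\ge\theta^{(k)}=\vartheta_j$. The projection of $(\gamma^{(k)};1)$
onto the half-plane is a positive multiple of $(\vartheta_j;1)$, so a suitably
scaled visit solves Step~1.

Each even stage lasts at least $\Lambda_-$ iterations. Iteration $k$ therefore
belongs to a stage $j\le2k/\Lambda_-$. Now \eqref{gap} and
$\alpha_j^2=4^{-j}/4$ give the claim.

(b) Take $\calK=\calK^{d+1}$, $c=0$, and the single equation $x_1=1$. Let
$\gamma^{(0)}=0$, and let $E^{(0)}$ consist of the $2d$ signed coordinate
vectors. Step~1 may return any $(1;-q)$ with $v^\top q\le1$ for all
$v\in E^{(k)}$. Choose $q$ of largest norm. Since $\#E^{(k)}\le2d+k$, a
comparison of areas gives a unit vector $\omega$ at distance at least
$\rho:=c_d(k+1)^{-1/(d-1)}$ from $E^{(k)}$, where $c_d>0$ depends only on $d$.
Then $v^\top\omega\le1-\rho^2/2$ on $E^{(k)}$, so $(1+\rho^2/2)\omega$ is an
admissible choice of $q$. Hence
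$\dist(x^{(k)},\calS)\ge\frac12c_d^2(k+1)^{-2/(d-1)}$ for every $k$.
\end{proof}

Thus the linear rate in Theorem~\ref{thm:lin} cannot be replaced by a superlinear
one, and its exponential dependence on the block sizes is unavoidable. When all
blocks have dimension three, $\Lambda_-=n/3$, so the order $n\log(1/\eps)$ given
by Theorem~\ref{thm:poly}(a) is exact. The exponent in
Theorem~\ref{thm:dist}(b) is exact as well.

\section{Conclusions}

The assumption under which the ALPN method was known to converge already implies
a global linear rate for the objective value and the equality residual. It also
gives sharp bounds on the number of iterates far from the optimal set. After the
cones are split, the number of iterations is linear in the dimension and
logarithmic in the accuracy and the conditioning. These results count exact
solutions of quadratic subproblems and do not address bit complexity.
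Lemma~\ref{lem:pack} relies on the round cross-section of second-order cones, and
we make no claim for other cones.

\end{document}
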